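# Cache and Power Control for Opportunistic Cooperative MIMO Without the High-SNR and Small-Slot Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu and Lau posed a two timescale cache and power control problem for video streaming with cache-enabled cooperative MIMO. Their solution becomes optimal as the SNR tends to infinity and the slot duration $\tau$ tends to zero. We remove both limits within their model (i.i.d. Rayleigh fading, zero forcing, smoothed buffer costs and a priced cache). For every SNR and every $\tau$ that the model allows, an optimal cache vector is given by one scalar minimization per file, although the cache problem can be nonconvex. The file weights in this formula depend only on the request distribution and the file sizes. Given the weights, and with the other parameters fixed, a computation polynomial in $1/\epsilon$ and $1/\tau$ yields a joint control within $\epsilon$ of the optimum. If the request distribution is unknown, a counting rule adds an expected average cost of $O(I^{-1/2})$ over $I$ request epochs, whatever the number of files. Under a nondegeneracy condition on the prices, we also expand the optimal power control cost to all orders in $\tau$ and give, for each $n$, a piecewise polynomial water level that loses $O(\tau^{n+1})$. Under the same condition, the power policy of Liu and Lau loses at least order $\tau^2$.

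**Index Terms**—Cooperative MIMO, caching, playback buffer, average cost control, density decomposition.

## I. Introduction

Cooperative MIMO (CoMP) normally requires the transmitters to exchange user data over a backhaul. Liu and Lau [1] observed that, for video, a cache can take the place of this link. A relay (RS) stores MDS-coded parts of the files, and it joins the base station (BS) in those slots in which all users are served from the stored parts. The cache is adapted slowly to the requests. The transmit powers are adapted in every slot to the channels and the playback buffers.

The solution in [1] rests on two approximations. First, the Bellman equation is replaced by its first order Taylor expansion, which gives the optimal power control cost up to $o(1)$ as the slot duration $\tau\to0$ [1, Theorem 2]. Second, this cost is replaced by a convex high-SNR surrogate, and a subgradient method converges to the optimum of the surrogate [1, Theorems 3 and 4, Corollary 2].

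Other work on cache-induced cooperation treats fixed rate requirements [2], degrees of freedom [3] and online caching in cooperative networks [4]. To our knowledge, the guarantee of [1] is still the best one for its problem. Approximate Bellman equations have also been studied in general, for discounted costs [5] and, with higher order corrections, for average costs in a diffusive limit [6]. The present problem has an average cost, and its noise vanishes in the limit. Four obstacles arise.

- **Nonconvex Cache Problem:** The true objective need not be convex, and the surrogate can lose an arbitrarily large factor (Proposition 1).
- **Unbounded Buffers with Bounded Cost:** The buffer cost saturates, so it is not clear that the state space may be truncated.
- **Limits of Water-Filling:** A water level that is fixed before the channel is seen has limited accuracy (Theorem 3).
- **Unknown Requests:** The request distribution has to be learned, and successive requests may be dependent.

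We first reduce the power control problem to a monotone function $\Phi$ of one variable, which can be computed to any accuracy (Theorem 1). We then show that the optimal joint cost is

$$C^*=\sum_{l=1}^L F_l\min_{0\le q\le1}\,[\,d_l\Phi(q)+\eta q\,],$$

where $F_l$ is a file size, $\eta$ is the cache price, and the weights $d_l$ do not depend on the physical layer (Theorem 4). A counting rule learns the weights (Theorem 5), and Theorem 6 combines these steps. These results hold for all positive prices, every SNR and every slot duration allowed in [1]. Under a condition on the prices, Theorem 2 replaces the $o(1)$ cost error of [1] by a complete expansion, with matching policies.

Several tools are borrowed. The verification argument and the discretization of a discounted problem are standard [7], [8]. Controls that target the post-transmission buffer level are familiar from base-stock policies [9]. Our expansion is modelled on semiclassical expansions at a nondegenerate well [10]; see [11] for a first order analogue for diffusions. The weights $d_l$ come from Fujishige's lexicographically optimal base [12], also known as the balanced load [13] or the density decomposition [14]. Once $\Phi$ is known to be monotone, the cache objective is submodular, so generic methods [15] would also apply for a known request distribution. Least-loaded updates are known to approach balanced loads [16], [17]. Our random perturbation follows Kalai and Vempala [18], whose method was applied to caching with linear rewards in [19].

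*Notations:* We write $x^+=\max\{x,0\}$ and $E_1(x)=\int_x^\infty e^{-t}t^{-1}dt$. The projection of $y$ on $[-\delta,\delta]$ is $[y]_\delta$. Unless stated otherwise, constants may depend on the SNR, the prices, the buffer parameters and the number of users, but not on $\tau$ or the cache vector.

## II. System Model

This section recalls the model of [1] in normalized units.

### A. Cache-enabled Opportunistic CoMP

A BS and an RS, each with $M$ antennas, serve $2M$ users. There are $L$ files of sizes $F_l>0$, and $F_{\min}=\min_lF_l$. User $k$ requests file $\pi_k$. The user request profile (URP) $\pi$ is random and stays constant over long epochs.

The cache is described by $\mathbf q\in[0,1]^L$. Let $q_{\min}=\min_kq_{\pi_k}$. In each slot, with probability $q_{\min}$, the BS and the RS jointly serve all users. Otherwise the BS serves $M$ users chosen at random. With zero forcing and i.i.d. Rayleigh fading, the effective gain of user $k$ is distributed as [1, Lemma 1]

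$$g_k=\begin{cases}G,&\text{with probability }\xi=(1+q_{\min})/2,\\0,&\text{otherwise,}\end{cases}\tag{1}$$

where $G$ is exponential with mean one. The gain vectors are i.i.d. over slots. As in the optimization problem of [1], cache underflow is neglected.

### B. Queue Dynamics and Cost

Let $B_W$ be the bandwidth, $\mu_0$ the streaming rate and $W_L<W_H$ the buffer thresholds. The model requires $\mu_0\tau<W_L$, and we assume this throughout. Put

$$h=\frac{\tau B_W}{\ln2},\quad m=\frac{\mu_0\ln2}{B_W},\quad m(x)=m\min\Big\{\frac x{W_L},1\Big\},\quad D(x)=x-hm(x).$$

High SNR in [1] means $m\to\infty$. Since $hm<W_L$, the map $D$ is increasing and 1-Lipschitz, and its iterates $D^t(x)$ tend to zero. With power $p_k(t)\ge0$, the playback buffer evolves as

$$Q_k(t+1)=D(Q_k(t))+h\ln\big(1+g_k(t)p_k(t)\big).\tag{2}$$

The cost of user $k$ in one slot is $p_k+c_k(Q_k)$, where

$$c_k(x)=\beta_ke^{-\alpha(x-W_L)^+}+\gamma_ke^{-\alpha(W_H-x)^+}.\tag{3}$$

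Here $\beta_k,\gamma_k>0$ are the prices of interruption and overflow, and $\alpha>0$ controls the smoothing.

## III. Optimization Problem Formulation

### A. Power Control Policy

**Definition 1 (Policies).** A policy is *causal* if the powers in a slot depend only on the past, the current channels and independent randomness. A policy for user $k$ is *stationary* if $p_k$ is a function of $(Q_k,g_k)$. It is *confined to* $[0,X]$ if it always gives $Q_k(t+1)\le\max\{D(Q_k(t)),X\}$.

Under a confined policy, the queue enters $[0,X]$ within a deterministic time and stays there. In particular, it is stable.

### B. Two Timescale Problem

Let $\overline C(\mathbf q,\pi,\Omega)$ be the upper limit of the expected time average of $\sum_k(p_k+c_k(Q_k))$ under a causal policy $\Omega$. The inner and outer problems are

$$\begin{aligned}\mathcal P_I(\mathbf q,\pi):&\quad\overline C^*(\mathbf q,\pi)=\inf_\Omega\overline C(\mathbf q,\pi,\Omega),\\ \mathcal P_O:&\quad C^*=\min_{\mathbf q\in[0,1]^L}\mathrm E\big[\overline C^*(\mathbf q,\pi)\big]+\eta\sum_lF_lq_l,\end{aligned}\tag{4}$$

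where $\eta>0$.

*Remark 1 (Policy Class).* In [1], policies are required to be stationary, stable and unichain. Our lower bounds hold for all causal policies, so they cover that class. Our upper bounds are attained by stable stationary policies from every initial state. We neither use nor verify the unichain property.

## IV. Power Control Solution for $\mathcal P_I(\mathbf q,\pi)$

Let $\theta_k(\xi)$ be the optimal average cost of user $k$ alone, for $\xi\in[1/2,1]$. We drop $k$ when only one user is involved, and we write $r=\ln(1+gp)$.

Let $\lambda=\lambda(\xi)$ solve $\xi E_1(1/\lambda)=m$, so that $\lambda\le\lambda(1/2)$. The water-filling power $(\lambda-1/g)^+$ gives the rate $r^\circ=(\ln\lambda g)^+$, which has mean $m$. Denote the variance of $r^\circ$ by $\sigma^2$. The mean power is

$$P=P(\xi)=\xi\big(\lambda e^{-1/\lambda}-E_1(1/\lambda)\big).$$

### A. Optimality Conditions

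For a bounded measurable function $w$ on $[0,\infty)$, define

$$\begin{aligned}\ell_w(x,g,p)&=c(x)+p-\int_0^{r-m(x)}w(x+hs)\,ds,\\ R[w](x)&=\mathrm E\Big[\min_{p\ge0}\ell_w(x,g,p)\Big].\end{aligned}\tag{5}$$

The function $w$ is the marginal value of buffered data, and the exact Bellman equation says that $R[w]$ is constant. If $|w|\le\Lambda$, every minimizer in (5) has $r\le(\ln\Lambda g)^+$, because $dp/dr=e^r/g$. For the constant function $\lambda$, we have $R[\lambda](x)=c(x)+P$ when $x\ge W_L$.

**Lemma 1 (Verification).**

1. Suppose $w\ge0$ outside a bounded set. If $\mathrm E\,\ell_w(Q(t),g(t),p(t))\ge R_0$ for all $t$, then the lower limit of the average cost is at least $R_0$. This holds with $R_0=\inf_xR[w](x)$ under every causal policy.
2. A stationary policy confined to $[0,X]$ has average cost at most $\sup_{x\le X}\mathrm E\,\ell_w(x,g,p(x,g))$.

The next lemma shows that a lower bound need only be checked on a bounded interval.

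**Lemma 2 (Localization).** For each $\Lambda\ge\lambda(1/2)$ there is a constant $C_\Lambda$ with the following property. Let $|w|\le\Lambda$, $X\ge2W_H$ and $R[w]\ge R_0$ on $[0,X]$. Then $R_0\le\gamma+P+C_\Lambda/X$. Moreover, some $\tilde w$ with $|\tilde w|\le\Lambda$ and $\tilde w=\lambda$ on $[X,\infty)$ satisfies $R[\tilde w]\ge R_0-C_\Lambda/X$ on $[0,\infty)$.

Suitable functions $w$ come from a discounted problem. For $0<\rho<1$, define a contraction on the continuous functions on $[0,X]$ by

$$(\mathcal TJ)(x)=c(x)+\mathrm E\min_{p\ge0:\ z\le X}\big[p+(1-\rho)J(z)\big],\qquad z=D(x)+hr.\tag{6}$$

**Lemma 3 (Uniform Slope Bound).** There is a constant $\Lambda\ge\lambda(1/2)$, independent of $\tau,\xi,X$ and $\rho$, such that the fixed point $J$ of $\mathcal T$ is $(\Lambda/h)$-Lipschitz.

The lemmas are proved in Appendices A–C, with explicit $\Lambda$ and $C_\Lambda$.

### B. Solution for Arbitrary Slot Duration

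**Algorithm A** (one user; inputs $\xi$ and $\epsilon\in(0,1)$)

1. Set $X=\max\{2W_H,C_\Lambda/\epsilon\}$, $\rho=\min\{1/2,\epsilon h/(\Lambda X)\}$ and $N=\lceil2(\beta+\gamma)/(\rho^2\epsilon)\rceil$.
2. Form $\hat{\mathcal T}$ from $\mathcal T$ as follows. Replace $G$ by a uniform variable on $\{-\ln(1-i/N):0\le i<N\}$. Evaluate on the coarsest uniform grid of $[0,X]$ with mesh at most $\rho\epsilon h/(2\Lambda)$, and interpolate linearly.
3. Compute $\hat J=\hat{\mathcal T}^j0$ for the least $j$ with $(1-\rho)^j(\beta+\gamma)\le\rho\epsilon$.
4. Return the estimate $\rho\hat J(0)$. For $x\le X$, use the smallest minimizing power in (6) with $\hat J$ in place of $J$. For $x>X$, use zero power.

**Theorem 1 (Solution of the Inner Problem).** For every SNR, all positive prices and every $\tau<W_L/\mu_0$, the following hold.

1. The cost $\theta_k(\xi)$ does not depend on the initial queue and is at most $\gamma_k+P(\xi)$. It is nonincreasing and Lipschitz in $\xi$, with a constant independent of $\tau$.
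2. $\overline C^*(\mathbf q,\pi)=\Phi(q_{\min})$, where $\Phi(q)=\sum_k\theta_k\big((1+q)/2\big)$.
3. The estimate of Algorithm A and the cost of its policy are both within $7\epsilon$ of $\theta_k(\xi)$. With the other parameters fixed, the number of arithmetic operations, logarithms and exponentials is polynomial in $1/\epsilon$ and $1/\tau$.

The proof is in Appendix D. From now on, $\Gamma>0$ is a Lipschitz constant of $\Phi$ that does not depend on $\tau$.

### C. Closed-Form Solutions of Every Order

Let $W=W_H-W_L$ and

$$Q^\circ=\frac{W_L+W_H}2+\frac{\ln(\beta/\gamma)}{2\alpha},\qquad c^\circ=2\sqrt{\beta\gamma}\,e^{-\alpha W/2},\qquad y=x-Q^\circ.$$

Then $c(x)=c^\circ\cosh\alpha y$ on $[W_L,W_H]$.

**Assumption 1 (Nondegenerate Prices).** $c^\circ+P(1/2)<\beta$ and $c^\circ<\gamma$.

Since $\beta e^{-\alpha(Q^\circ-W_L)}=\gamma e^{-\alpha(W_H-Q^\circ)}=c^\circ/2$, the assumption places $Q^\circ$ in $(W_L,W_H)$.

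*Remark 2 (Comparison of Assumptions).* Assumption 3 of [1] states that $|\ln(\beta/\gamma)|<\alpha W$ and $\beta>P(1/2)+(\beta+\gamma)e^{-\alpha W/2}$. It implies our first inequality, and also the second if $\gamma\ge\beta$. In general, $c^\circ\le\gamma$ is implicit in [1], where $Q^\circ$ is taken to minimize $c$ globally. Such a condition is necessary: if $c^\circ>\gamma$, Theorem 1 gives $\theta\le\gamma+P<c^\circ+P$ for every $\tau$.

Put $b=\xi e^{-1/\lambda}/\lambda$ and $a=\alpha\sqrt{c^\circ/b}$.

**Theorem 2 (Complete Small-Slot Expansion).** Let Assumption 1 hold, and fix any SNR and any $n\ge1$. The following hold as $\tau\to0$, uniformly in $\xi\in[1/2,1]$.

1. There are coefficients $\vartheta_j(\xi)$, independent of $n$ and $\tau$, such that
$$\theta(\xi)=\sum_{j=0}^n\vartheta_jh^j+O(h^{n+1}),\qquad\vartheta_0=c^\circ+P,\quad\vartheta_1=\frac{a\sigma^2}2.\tag{7}$$
2. There are constants $\delta,K>0$ and a polynomial $v^-(y,h)$ with the following property. Let
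$$\overline w(x)=\lambda+v^-([y]_\delta,h)-K\big([y]_{2\delta}-[y]_\delta\big).\tag{8}$$
Then the equation
$$p=\Big(\overline w\big(D(x)+h\ln(1+gp)\big)-1/g\Big)^+\tag{9}$$
has a unique solution. It defines a policy confined to $[0,W_H]$ with cost $\theta(\xi)+O(h^{n+1})$.

The coefficients and the polynomial come from a triangular recursion, given with the proof in Appendix E. The leading term $\vartheta_0$ is the approximation of [1, Theorem 2]. Since $\vartheta_1>0$, its error has order exactly $\tau$.

In (9), the water level is read at the queue length *after* the transmission. The policy of [1] reads its level before the transmission, and no choice of level removes the resulting loss.

**Theorem 3 (Loss of Ordinary Water-Filling).** Under Assumption 1, there is a constant $c_*>0$ such that the following holds for all small $\tau$ and all $\xi\in[1/2,1]$. Every policy $p(t)=(\nu(t)-1/g(t))^+$ whose level $\nu(t)$ is determined before slot $t$ has average cost at least $\theta(\xi)+c_*\tau^2$.

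The proof is in Appendix F.

## V. Optimal Solution for $\mathcal P_O$

The surrogate in [1, Theorem 3] replaces $\Phi$ by

$$\sum_k\big(\xi e^{-a_1+m/\xi}-(a_2+e)\xi+e+c_k^\circ\big),$$

where $a_1,a_2$ depend only on $m$. It accounts for the power saved by caching, but not for the interruptions that caching prevents.

**Proposition 1 (Failure of the Surrogate Away from the Limit).** Fix $M,B_W,\mu_0,\tau,W_L,W_H$ and an integer $j\ge W/(\mu_0\tau)$. Take one file, with $\gamma_k=\gamma$, $\beta_k=4^j\gamma$, $\alpha=\gamma/W_L$ and $\eta F_1=\sqrt\gamma$. For all large $\gamma$, Assumption 3 of [1] holds and $\Phi$ is not convex. Moreover, under any power policy, the minimizer of the surrogate problem costs at least $c_1\sqrt\gamma\,C^*$, where $c_1>0$ does not depend on $\gamma$.

The proof is in Appendix G. The rest of this section uses only that $\Phi$ is nonincreasing and $\Gamma$-Lipschitz.

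### A. Separation over Files

**Definition 2 (Effective Popularity).** A *charging rule* assigns to each profile $\pi$ a probability vector $\boldsymbol\omega(\pi)$ supported on the files that it requests. Its *load* is $\mathbf x=\mathrm E[\boldsymbol\omega(\pi)]$. The loads form a compact convex set, so a unique load $\mathbf x^*$ minimizes $\sum_lx_l^2/F_l$. The *effective popularity* of file $l$ is $d_l=x_l^*/F_l$.

Note that $\sum_lF_ld_l=1$. For real $d$, let $q^\star(d)$ be the smallest minimizer of $d\Phi(q)+\eta q$ over $[0,1]$.

**Theorem 4 (Exact Solution of $\mathcal P_O$).** For every request distribution, every SNR, all positive prices and every $\tau<W_L/\mu_0$,

$$C^*=\sum_{l=1}^LF_l\min_{0\le q\le1}\,[\,d_l\Phi(q)+\eta q\,],\tag{10}$$

and the vector with entries $q_l=q^\star(d_l)$ is optimal. The function $q^\star$ is nondecreasing.

Thus one ranking of the files is optimal at all SNRs, slot durations and prices.

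**Corollary 1 (Independent Requests).** Suppose that each user independently requests file $l$ with probability $\varpi_l$, and order the files by decreasing $\varpi_l/F_l$. Then $d_l$ is the slope, on the $l$-th interval, of the least concave majorant of the points

$$\Big(\sum_{l\le j}F_l,\ \big(\textstyle\sum_{l\le j}\varpi_l\big)^{2M}\Big),\qquad0\le j\le L.$$

Both results are proved in Appendix H.

**Example 1 (Simulation Setup of [1]).** Take four users and six files of equal size $F$, with popularities $0.6,\,0.3,\,0.08,\,0.01,\,0.005,\,0.005$. Corollary 1 gives

$$F\mathbf d\approx(0.328,\ 0.328,\ 0.266,\ 0.038,\ 0.020,\ 0.020).$$

It is therefore always optimal to cache the first two files equally, although one is requested twice as often as the other.

### B. Unknown Request Distribution

**Algorithm B** (cache control)

*Initialization:* Set all counters $N_l=0$ and let $\kappa=2\sqrt{\eta/(\Gamma F_{\min})}$. Draw one uniform variable $u\in[0,1]$, independently of the requests. Then, in epoch $i=1,2,\dots$:

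1. Set $q_l^{(i)}=q^\star\big(N_l/(iF_l)-\kappa u/\sqrt i\,\big)$ for every $l$.
2. Observe $\pi^{(i)}$. Among its files, find the one with the least $N_l/F_l$, breaking ties by index. Increase its counter by one.

Let $U_\pi(\mathbf q)=\Phi(q_{\min})+\eta\sum_lF_lq_l$.

**Theorem 5 (Regret and Convergence of Algorithm B).**

1. For every request sequence and every $I\ge1$,
$$\mathrm E_u\sum_{i=1}^IU_{\pi^{(i)}}(\mathbf q^{(i)})\le\min_{\mathbf q}\sum_{i=1}^IU_{\pi^{(i)}}(\mathbf q)+2\sqrt{\frac{\Gamma^3I}{\eta F_{\min}}}.\tag{11}$$
2. Suppose that the empirical distribution of the profiles converges to the law of $\pi$, as it does almost surely for an ergodic URP. Then $N_l/(iF_l)\to d_l$. For all $\eta$ outside a countable set, $\mathbf q^{(i)}$ converges to the optimal vector of Theorem 4.

The proof is in Appendix I.

## VI. Implementation Considerations

### A. Summary of the Overall Solution

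Fix $0<\epsilon\le\min\{1,\Gamma\}$ and divide $[0,1]$ into $\lceil\Gamma/\epsilon\rceil$ equal intervals. At each grid point, run Algorithm A for every user with accuracy parameter $\epsilon/(14M)$. Store the policies and add up the estimates. Let $\hat\Phi$ be the linear interpolant of the running minimum of these sums.

The cache is controlled with $\hat\Phi$ and $5\Gamma$ in place of $\Phi$ and $\Gamma$. Every $q_l$ is then a grid point, and the BS applies the policies stored for $q_{\min}$. As in (4), each epoch is evaluated by its long-run average cost.

**Theorem 6 (Joint Cache and Power Control).** For every SNR, all positive prices and every $\tau<W_L/\mu_0$, the following hold.

1. With known weights $d_l$, the rule of Theorem 4 applied to $\hat\Phi$, together with the stored policies, has total cost at most $C^*+4\epsilon$.
2. Suppose only that each $\pi^{(i)}$ has the law of $\pi$. With Algorithm B, the expected total cost averaged over the first $I$ epochs is at most
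$$C^*+4\epsilon+23\sqrt{\frac{\Gamma^3}{\eta F_{\min}I}}.$$
3. Let Assumption 1 hold for all users and fix $n\ge1$. Apply the rule of Theorem 4 to the truncated expansion (7), summed over the users, and use the powers (9). The total cost is $C^*+O(\tau^{n+1})$ as $\tau\to0$.

The proof is in Appendix J.

### B. Computational Complexity

The table does not depend on the files or the requests. With the other parameters fixed, it is built in time polynomial in $1/\epsilon$ and $1/\tau$. Each epoch needs $O(M)$ comparisons, one increment and $L$ evaluations of a step function. Each slot needs one scalar search per user, which for (9) is a bisection. The BS uses only $Q_k$ and $g_k$, so the short-term signaling is that of [1].

The constants in our proofs are conservative. In particular, $\Lambda$ grows exponentially with $m$.

## VII. Conclusion

The problem of Liu and Lau can be solved to any accuracy without high SNR or short slots. Its cache part separates exactly over the files, with weights that can be learned by counting. For nondegenerate prices, its power part has a complete expansion in the slot duration, and reading the water level after the transmission attains any prescribed order. Correlated fading, hard cache constraints and the cost of refilling the cache are not covered.

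## Appendix

### A. Proof of Lemma 1

By (2), the integral in (5) equals $h^{-1}\int_{Q(t)}^{Q(t+1)}w$. Hence, on every path,

$$\sum_{t<T}\big(c(Q(t))+p(t)\big)=\sum_{t<T}\ell_w(Q(t),g(t),p(t))+\frac1h\int_{Q(0)}^{Q(T)}w(x)\,dx.$$

In part 1, the last term is bounded below uniformly in $T$. In part 2, it is bounded, and $Q(t)\le X$ after a deterministic time. Take expectations and divide by $T$. For the last claim of part 1, use $\ell_w\ge\min_p\ell_w$ and the independence of $g(t)$ and $Q(t)$. ∎

### B. Proof of Lemma 2

Let $V=m^2+\mathrm E[((\ln\Lambda G)^+)^2]$ and $C_0=2\Lambda VW_L/m$. If $0\le r\le(\ln\Lambda g)^+$, then $\mathrm E(r-m(x))^2\le V$. For such rates, changing the integrand in (5) by at most $4\Lambda h|s|/X$ changes the expected integral by at most $C_0/X$.

For $x\in[X/2,X]$, the rate $r^\circ$ gives

$$R_0\le c(x)+P-\mathrm E\int_0^{r^\circ-m}w(x+hs)\,ds.$$

Average over this interval. The average of $c$ is at most $\gamma+2\beta/(\alpha X)$. The averages of $w(x+hs)$ and $w(x)$ differ by at most $4\Lambda h|s|/X$. Since $\mathrm E(r^\circ-m)=0$, we obtain

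$$R_0\le\gamma+P+(2\beta/\alpha+C_0)/X.\tag{12}$$

Let $\zeta$ equal 1 on $[0,X/2]$ and 0 on $[X,\infty)$, and be linear in between. Put $\tilde w=\zeta w+(1-\zeta)\lambda$. Then

$$\big|\tilde w(x+hs)-\zeta(x)w(x+hs)-(1-\zeta(x))\lambda\big|\le4\Lambda h|s|/X.$$

Evaluating (5) at the minimizer for $\tilde w$ gives

$$R[\tilde w](x)\ge\zeta(x)R[w](x)+(1-\zeta(x))R[\lambda](x)-C_0/X.$$

Where $\zeta>0$, we have $R[w]\ge R_0$. Where $\zeta<1$, we have $x\ge W_H$, so $R[\lambda]\ge\gamma+P$. By (12), the lemma holds with $C_\Lambda=2\beta/\alpha+2C_0$. ∎

### C. Proof of Lemma 3

The fixed point $J$ is the optimal discounted cost among causal policies that keep the queue in $[0,X]$, and $0\le J\le(\beta+\gamma)/\rho$. Let $x<x'\le X$.

*Upward slope.* Let $x_t$ be the optimally controlled path from $x$. From $x'$, follow $x_t'=\max\{x_t,D^t(x')\}$. Since $D$ is increasing,

$$0\le x'_{t+1}-D(x'_t)\le x_{t+1}-D(x_t),$$

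so this path is feasible and uses no more power. Let $c_\uparrow$ be the second term of (3). The first term is nonincreasing and $x_t\ge D^t(x)$. Therefore

$$J(x')-J(x)\le\sum_{t\ge0}\big[c_\uparrow(D^t(x'))-c_\uparrow(D^t(x))\big].$$

The slope of $c_\uparrow$ is at most $\alpha\gamma$, and it is zero above $W_H$. An orbit of $D$ spends at most $1+W/(hm)$ steps in $[W_L,W_H)$. After that, the derivative of $D^t$ shrinks by the factor $1-hm/W_L$ per step. Summing the derivatives gives

$$J(x')-J(x)\le\alpha\gamma\Big(1+\frac{W_H}{hm}\Big)(x'-x)\le\frac{2\alpha\gamma W_H}{hm}(x'-x).$$

*Cost of steering upward.* Starting from $x$, use the rate $\min\{12m,(x'-D(x_t))/h\}$ when $g\ge1$, and zero power otherwise. Stop when the queue equals $x'$. The power never exceeds $e^{12m}$.

Before stopping, $(x_t-x)/(hm)$ is at least the random walk with steps $12\cdot1(g\ge1)-1$. The mean step is $12\xi/e-1>1$. By Wald's identity, the expected stopping time is at most $(x'-x)/(hm)+11$. Since $J\ge0$,

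$$J(x)-J(x')\le K_0\Big(1+\frac{x'-x}h\Big),\qquad K_0=(\beta+\gamma+e^{12m})\Big(11+\frac1m\Big).\tag{13}$$

*Downward slope.* Write $Y_g(v)$ for the minimum in (6) when $D(x)=v$. Comparing an optimal power with zero power and using (13) gives $p\le K_0(1+r)$. If $1\le g\le2$, it follows that $r\le r_0$, the positive root of $e^r-1=2K_0(1+r)$.

Let $A\ge0$ be the least constant with $J(x)-J(x')\le A(x'-x)$ for all $x<x'$. For $v<v'$, using at $v$ the power that is optimal at $v'$ gives

$$Y_g(v)-Y_g(v')\le(1-\rho)A(v'-v).$$

The same comparison, applied to the iterates $\mathcal T^j0$, shows that $A\le\alpha\beta/\rho<\infty$.

If $1\le g\le2$, we may instead reach from $v$ the final queue that is optimal at $v'$. The extra power is at most $e^{r_0}(e^{(v'-v)/h}-1)$. Subdividing $[v,v']$ gives $Y_g(v)-Y_g(v')\le e^{r_0}(v'-v)/h$. This range of $g$ has probability $p_0>1/10$. Hence

$$A\le\alpha\beta+(1-p_0)A+p_0e^{r_0}/h,$$

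and so $A\le10\alpha\beta+e^{r_0}/h$. The lemma holds with

$$\Lambda=\max\{\lambda(1/2),\ 2\alpha\gamma W_H/m,\ 10\alpha\beta W_L/m+e^{r_0}\}.\qquad∎$$

### D. Proof of Theorem 1

Take $X$ and $\rho$ as in Algorithm A, and put $\bar\theta=\rho J(0)$. Let $w=-h(1-\rho)J'$ almost everywhere on $[0,X]$, and $w=0$ elsewhere. By Lemma 3, $|w|\le\Lambda$. By (5) and (6), $R[w]=\rho J$ on $[0,X]$, so $|R[w]-\bar\theta|\le\epsilon$ there.

The minimizer in (6), extended by zero power above $X$, is a confined policy. Lemmas 1 and 2 give, for every initial queue,

$$\bar\theta-2\epsilon\le\inf_xR[\tilde w](x)\le\theta\le\bar\theta+\epsilon\le\gamma+P+3\epsilon.\tag{14}$$

Letting $\epsilon\to0$ shows that $\theta$ does not depend on the initial queue and that $\theta\le\gamma+P$.

Keep $\tilde w$ fixed and vary $\xi$. By (1), $R[\tilde w](x)$ is affine in $\xi$. Transmitting lowers $\ell_{\tilde w}$ by between $0$ and $\Lambda(\ln\Lambda g)^+$, so the slope lies in $[-\Gamma_0,0]$, where $\Gamma_0=\Lambda E_1(1/\Lambda)$. Lemma 1 and (14) give

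$$\theta(\xi')\ge\theta(\xi)-3\epsilon-\Gamma_0(\xi'-\xi)^+$$

for all $\xi,\xi'$. This completes part 1.

The lower bound in Lemma 1 also holds when a user's power depends on the other users. The single-user policies can be run simultaneously. Summing (14) over the users proves part 2.

For part 3, $Y_g$ is nonincreasing in $g$ and takes values in $[0,(\beta+\gamma)/\rho]$. The error caused by discretizing $G$ is therefore at most $(\beta+\gamma)/(\rho N)\le\rho\epsilon/2$. By Lemma 3, interpolating $J$ adds at most $\rho\epsilon/2$. Thus $\|\hat{\mathcal T}J-J\|_\infty\le\rho\epsilon$. Since $\hat{\mathcal T}$ is a $(1-\rho)$-contraction, $\|\hat J-J\|_\infty\le2\epsilon$.

The returned power is then within $4\epsilon$ of minimizing $\ell_w$. By Lemma 1, its cost is at most $\bar\theta+5\epsilon\le\theta+7\epsilon$. By (14), the estimate is within $3\epsilon$ of $\theta$.

On each linear piece of an iterate, the minimization in (6) is a clipped water-filling formula. The numbers of pieces, gain values and iterations are all polynomial in $1/\epsilon$ and $1/h$. ∎

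### E. Proof of Theorem 2

All coefficients below are continuous in $\xi\in[1/2,1]$, so the constants can be chosen uniformly.

*Step 1: An integral form of the Bellman equation.* Let $\psi(s,\nu)=\mathrm E(\nu-e^s/G)^+$. Then $\partial_\nu\psi=\chi(\nu e^{-s})$, where $\chi(t)=e^{-1/t}1(t>0)$. The function $\chi$ and all its derivatives are bounded and vanish at zero. Hence

$$|\partial_\nu^j\psi(s,\nu)|\le C_j(1+\nu^2)e^{-s},\qquad s\ge0,\ j\ge0.\tag{15}$$

For $g>0$ we have $p=\int_0^re^sg^{-1}ds$, and therefore

$$\ell_w=c(x)+\int_{-m(x)}^0w(x+hs)\,ds-\int_0^r\Big[w(D(x)+hs)-\frac{e^s}g\Big]ds.\tag{16}$$

The last integral is at most the integral of the positive part over $[0,\infty)$. Thus $R[w]\ge\underline R[w]$, where

$$\underline R[w](x)=c(x)+\int_{-m(x)}^0w(x+hs)\,ds-\xi\int_0^\infty\psi\big(s,w(D(x)+hs)\big)\,ds.\tag{17}$$

If $w$ is continuous and nonincreasing, the bracket in (16) is strictly decreasing in $s$. In that case $R[w]=\underline R[w]$, and the minimizing power is the unique solution of (9) with $w$ in place of $\overline w$.

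Define

$$\Xi(\nu)=\nu m-\xi\int_0^\infty\psi(s,\nu)\,ds,\qquad H(x,\nu)=c(x)+\Xi(\nu)+\nu\,(m(x)-m).$$

We have $\Xi(\nu)=\nu m$ for $\nu\le0$ and $\Xi'(\nu)=m-\xi E_1(1/\nu)$ for $\nu>0$. So $\Xi$ is concave and tends to $-\infty$ at both ends. Its maximum is $\Xi(\lambda)=P$, and $\Xi''(\lambda)=-b$. In particular, $P(\xi)\le P(1/2)$.

If $w$ is bounded and Lipschitz uniformly in $h$, and $w=w_0+O(h)$, then (15) gives

$$\underline R[w](x)=H(x,w_0(x))+O(h)\quad\text{uniformly in }x.\tag{18}$$

*Step 2: Local polynomial solutions.* For a polynomial $v(y,h)$ with $v(0,0)=0$, let

$$\mathcal A[v]=c^\circ\cosh\alpha y+\int_{-m}^0\big(\lambda+v(y+hs,h)\big)ds-\xi\int_0^\infty\psi\big(s,\lambda+v(y+h(s-m),h)\big)ds.$$

By (15), this is a smooth function of $(y,h)$. Since $\xi\partial_\nu\psi(s,\lambda)=\Pr[r^\circ>s]$, its Taylor series at the origin is that of

$$\begin{aligned}&c^\circ\cosh\alpha y+P-\mathrm E\int_0^{r^\circ-m}v(y+hs,h)\,ds\\&\qquad-\xi\sum_{i\ge2}\frac1{i!}\int_0^\infty\partial_\nu^i\psi(s,\lambda)\,v(y+h(s-m),h)^i\,ds.\end{aligned}\tag{19}$$

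Give the monomial $y^ih^l$ the *degree* $i+2l$. Replacing $y$ by $y+hs$ in a monomial only adds terms of higher degree. Recall that $r^\circ-m$ has mean zero and variance $\sigma^2$. For $v=-ay$, the terms of (19) of degree at most two are

$$c^\circ+P+\tfrac12(\alpha^2c^\circ-ba^2)y^2+\tfrac12a\sigma^2h=\vartheta_0+\vartheta_1h.$$

Suppose that $v$ equals $-ay$ plus terms of higher degree. Add to it a polynomial $f$ whose monomials all have degree $j\ge2$. Then (19) changes by

$$ab\,yf-\tfrac12\sigma^2h\,\partial_yf+(\text{terms of degree at least }j+2).$$

The first term comes from $i=2$, and the second from the expectation. The displayed operator acts by

$$y^ih^l\mapsto ab\,y^{i+1}h^l-\tfrac i2\sigma^2y^{i-1}h^{l+1}.$$

It is triangular, and $ab>0$. Working down from the highest power of $y$, we can prescribe the coefficients of all monomials of degree $j+1$ that are divisible by $y$. Lower degrees are unaffected.

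For $j=2,\dots,2n$, make these coefficients zero. The terms of degree at most $2n+1$ then form a polynomial $\Theta_n=\sum_{l\le n}\vartheta_lh^l$, which defines the $\vartheta_l$. For $j=2n+1$, make the coefficient of $y^{2n+2}$ equal to $\pm1$ and the others zero. This gives polynomials $v^\pm$. The remaining Taylor terms and the remainder are $O(h^{n+1}+(|y|+\sqrt h)^{2n+3})$, so

$$\mathcal A[v^\pm]=\Theta_n\pm y^{2n+2}+O(h^{n+1}+|y|^{2n+3}).$$

Choose $\delta$ so small that, for $|y|\le\delta$ and all small $h\ge0$,

$$\pm\big(\mathcal A[v^\pm]-\Theta_n\big)\ge\tfrac12y^{2n+2}-Ch^{n+1},\qquad\partial_yv^\pm\le-\frac a2,\qquad|v^\pm|\le\frac\lambda2.\tag{20}$$

By Assumption 1, we may also require that $[Q^\circ-2\delta,Q^\circ+2\delta]\subset(W_L,W_H)$, that $c^\circ\cosh\alpha\delta\le\gamma$, and that $c>c^\circ+P(1/2)$ on $[0,W_L+\delta]$.

Suppose that $w$ is bounded uniformly in $h$ and equals $\lambda+v^\pm$ for $|y|\le\delta$. For $|y|\le\delta/2$ and $hm\le\delta/2$, the integrands of $\underline R[w]$ and $\mathcal A[v^\pm]$ agree for $s\le\delta/(2h)$. Bounding the tails by (15) gives

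$$\underline R[w]=\mathcal A[v^\pm]+O(h^{n+1}),\qquad|y|\le\delta/2.\tag{21}$$

*Step 3: Lower bound.* Let $\zeta$ equal 0 on $[0,W_L]$ and 1 on $[W_L+\delta,\infty)$, and be linear in between. Put

$$\underline w(x)=\zeta(x)\big(\lambda+v^+([y]_\delta,h)\big)\ge0,$$

and let $\underline w_0$ be its value at $h=0$. We claim that $H(x,\underline w_0(x))-\vartheta_0$ has a positive lower bound on $|y|\ge\delta/2$.

- For $\delta/2\le|y|\le\delta$, this is (20) at $h=0$.
- For $x\ge W_L$ and $|y|\ge\delta$, we have $c(x)\ge c^\circ\cosh\alpha\delta$. So $H(x,\lambda+v^+([y]_\delta,0))\ge\vartheta_0+\delta^{2n+2}/2$. This settles the points where $\zeta=1$.
- For $x\le W_L+\delta$, we have $H(x,0)=c(x)>\vartheta_0$. This settles the points where $\zeta=0$.
- On $[W_L,W_L+\delta]$, both preceding bounds hold, and $H$ is concave in $\nu$.

By (18), for small $h$, $\underline R[\underline w]$ exceeds $\Theta_n$ by a fixed positive amount on $|y|\ge\delta/2$. On $|y|\le\delta/2$, (20) and (21) give $\underline R[\underline w]\ge\Theta_n-O(h^{n+1})$. Lemma 1 yields $\theta\ge\Theta_n-O(h^{n+1})$.

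*Step 4: Upper bound.* The function $\overline w$ in (8) is bounded, Lipschitz and nonincreasing. Let $\overline w_0$ be its value at $h=0$. It equals $\lambda$ at $y=0$, so $\Xi(\overline w_0)$ does not increase as $y$ moves away from zero. Also $\overline w_0>0$ for $x<W_L$. Hence $H(x,\overline w_0)\le c(x)+\Xi(\overline w_0)$ everywhere, with equality for $x\ge W_L$.

By (20), $H(x,\overline w_0)\le\vartheta_0-y^{2n+2}/2$ for $|y|\le\delta$. Choose $\delta'\in(0,\delta)$ so that $c$ rises by at most $\delta^{2n+2}/4$ between $|y|=\delta$ and $|y|=\delta+\delta'$. On that range, $H(x,\overline w_0)\le\vartheta_0-\delta^{2n+2}/4$ for every $K>0$.

Now choose $K>2\lambda/\delta$ so large that $\Xi(\nu)\le-\beta-\gamma$ whenever $|\nu-\lambda|\ge K\delta'$. Then $H(x,\overline w_0)\le0<\vartheta_0$ for $|y|\ge\delta+\delta'$.

Combining these bounds with (18), (20) and (21) gives $R[\overline w]=\underline R[\overline w]\le\Theta_n+O(h^{n+1})$ everywhere. Since $\overline w<0$ for $y\ge2\delta$, the policy (9) is confined to $[0,W_H]$. By Lemma 1, its cost is at most $\Theta_n+O(h^{n+1})$. Together with Step 3, this proves both parts. ∎

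### F. Proof of Theorem 3

Use $\underline w$ from Appendix E with $n=2$. Condition on the queue $x$ and the level $\nu$, and write $w_s=\underline w(D(x)+hs)$. Under water-filling, $r>s\ge0$ exactly when $e^s/g<\nu$. By (16) and (17),

$$\mathrm E\,\ell_{\underline w}=\underline R[\underline w](x)+\xi\int_0^\infty B_s\,ds,$$

where

$$B_s=\psi(s,w_s)-\psi(s,\nu)-(w_s-\nu)\partial_\nu\psi(s,\nu)=\int_\nu^{w_s}(w_s-t)\,\partial_\nu^2\psi(s,t)\,dt\ge0.$$

For $|y|\ge\delta/2$, the term $\underline R[\underline w]$ already exceeds $\Theta_2$ by a constant.

Let $|y|\le\delta/2$ and $s\in[0,1]$. By (20), $w_s\in[\lambda/2,3\lambda/2]$. On $[0,1]\times[\lambda/4,2\lambda]$, we have $\partial_\nu^2\psi\ge c_2$ for some $c_2>0$. Hence

$$B_s\ge\tfrac12c_2\min\{|w_s-\nu|,\lambda/4\}^2.$$

By (20), $w_s$ has slope at most $-ah/2$ in $s$. Whatever $\nu$ is, $|w_s-\nu|\ge ah/8$ on at least half of $[0,1]$.

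It follows that, for some $c_3>0$ and all small $h$, $\mathrm E\,\ell_{\underline w}\ge\Theta_2+c_3h^2-O(h^3)$ for all $x$ and $\nu$. Apply Lemma 1 and $\theta=\Theta_2+O(h^3)$. ∎

### G. Proof of Proposition 1

As $\gamma\to\infty$, we have $\alpha\to\infty$ while $\beta/\gamma$ stays fixed. So the two inequalities of [1] quoted in Remark 2 eventually hold.

Let $\xi\le3/4$. If $Q(t)\le W_H$ and the next $j$ gains vanish, then $Q(t+j)\le W_L$. Thus every causal policy satisfies

$$\Pr[Q(t+j)\le W_L]\ge4^{-j}\Pr[Q(t)\le W_H].$$

Since $c(x)\ge4^j\gamma\,1(x\le W_L)+\gamma\,1(x>W_H)$, averaging over time gives $\theta(\xi)\ge\gamma$.

Let $\xi=1$ and $\varepsilon=\gamma^{-1/2}<1/2$, and start at $x_0=(W_L+W_H)/2$. Use the rate $\min\{2m,(x_0-D(x))/h\}$ when $g\ge\varepsilon$, and zero power otherwise. The deficit $(x_0-Q(t))/(hm)$ is nonnegative. It is dominated by a walk on $\{0,1,\dots\}$ that moves up with probability $\varepsilon$ and otherwise moves down or stays at zero. This walk is positive for a long-run fraction $\varepsilon/(1-\varepsilon)$ of the time. Hence

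$$\theta(1)\le c(x_0)+2\varepsilon(\beta+\gamma)+e^{2m}/\varepsilon=O(\sqrt\gamma).$$

Theorem 1 gives $\theta(1/2)\le\gamma+P(1/2)$. For large $\gamma$, therefore, $\theta(3/4)>\frac12(\theta(1/2)+\theta(1))$, and $\Phi$ is not convex.

The choice $q=1$ shows that $C^*=O(\sqrt\gamma)$. The derivative of the surrogate in $q$ is bounded independently of $\gamma$. After the cache cost $\sqrt\gamma\,q$ is added, its minimizer is eventually $q=0$, whose true cost is at least $2M\gamma$. ∎

### H. Proofs of Theorem 4 and Corollary 1

For $d\le0$, we have $q^\star(d)=0$. For $0<d<d'$, divide the two optimality inequalities by $d$ and $d'$ and add them. This gives

$$\eta\,\big(q^\star(d')-q^\star(d)\big)\,(1/d-1/d')\ge0,$$

so $q^\star$ is nondecreasing. On $d\ge0$, this argument works for any continuous $\Phi$.

Let $\boldsymbol\omega^*$ be a charging rule with load $\mathbf x^*$. If $\pi$ has positive probability and $\omega_l^*(\pi)>0$, then $d_l=\min_kd_{\pi_k}$. Otherwise, moving a little charge to a requested file with smaller weight would reduce $\sum_lx_l^2/F_l$.

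Since $\Phi$ is nonincreasing, $\Phi(q_{\min})\ge\sum_l\omega_l^*(\pi)\Phi(q_l)$. Taking expectations gives

$$\mathrm E\,U_\pi(\mathbf q)\ge\sum_lF_l\,[\,d_l\Phi(q_l)+\eta q_l\,].\tag{22}$$

If $q_l$ is a nondecreasing function of $d_l$, every charged file has $q_l=q_{\min}$, and (22) is an equality. The choice $q_l=q^\star(d_l)$ has this property and minimizes every term on the right. Together with Theorem 1, this proves Theorem 4.

For the corollary, the maximal linear pieces of the majorant divide the files into consecutive blocks. Fix a block $\mathcal B$ with slope $d$, and let $\varpi_0$ be the total popularity of the earlier blocks. Consider the profiles whose last requested block is $\mathcal B$. For $\mathcal S\subseteq\mathcal B$, those that meet $\mathcal B$ only inside $\mathcal S$ have total probability

$$(\varpi_0+\varpi(\mathcal S))^{2M}-\varpi_0^{2M}.$$

By the ordering, $\varpi(\mathcal S)\le f(F(\mathcal S))$, where $f$ linearly interpolates cumulative popularity against cumulative size within $\mathcal B$. The function $(\varpi_0+f(t))^{2M}-\varpi_0^{2M}$ is convex between knots and is at most $d\cdot t$ at the knots. So the displayed probability is at most $d\cdot F(\mathcal S)$, with equality for $\mathcal S=\mathcal B$.

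By the max-flow min-cut theorem, these profiles can be charged to their files in $\mathcal B$ so that file $l$ receives load $dF_l$. Do this for every block. Each profile is then charged only to its files of least slope. This is the first order optimality condition of the convex problem in Definition 2. ∎

### I. Proof of Theorem 5

*Part 1.* Put $\phi=\Phi(0)-\Phi$, so that $\phi$ is nondecreasing and $0\le\phi(q)\le\Gamma q$. Call $\Phi(0)-U_\pi(\mathbf q)$ the reward. Let $\mathbf N^{(i)}$ be the counters after epoch $i$. They do not depend on $u$. Define $Z_i=\kappa u\sqrt i$ and

$$f(v,t)=\max_{0\le q\le1}\,[\,v\phi(q)-t\eta q\,],\qquad\Upsilon_i=\mathrm E_u\sum_lF_l\,f\big(N_l^{(i)}/F_l-Z_i,\ i\big).$$

Then $\Upsilon_0=0$, and for $t>0$ the maximum is attained at $q^\star(v/t)$.

Write $v_l=N_l^{(i-1)}/F_l$. Inserting $q_l^{(i)}$ in the maximum for the previous epoch, and using $Z_i\ge Z_{i-1}$, gives

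$$f(v_l-Z_i,i)-f(v_l-Z_{i-1},i-1)\le-\eta q_l^{(i)}.$$

Now let $l$ be the file whose counter is increased. Inserting the new maximizer in the old maximum gives

$$F_l\big[f(v_l+F_l^{-1}-Z_i,i)-f(v_l-Z_i,i)\big]\le\phi\Big(q^\star\big((v_l+F_l^{-1}-Z_i)/i\big)\Big).$$

The variable $Z_i$ is uniform on an interval of length $\kappa\sqrt i$. So the shift by $F_l^{-1}$ changes the expectation of the right side by at most $\Gamma/(\kappa F_{\min}\sqrt i)$. Without the shift, the right side is $\phi(q_l^{(i)})$. This equals $\phi(q^{(i)}_{\min})$, because all files share the same $u$ and $q^\star$ is nondecreasing. Summing over the epochs gives

$$\mathrm E_u[\text{total reward}]\ge\Upsilon_I-\frac{2\Gamma\sqrt I}{\kappa F_{\min}}.$$

Let $\mathbf q$ be the best fixed vector. Its total reward is nonnegative, so $\eta\sum_lF_lq_l\le\Gamma$ and $\sum_lF_l\phi(q_l)\le\Gamma^2/\eta$. Each epoch is charged to a requested file, so $\sum_lN_l^{(I)}\phi(q_l)\ge\sum_i\phi(\min_kq_{\pi_k^{(i)}})$. Inserting $\mathbf q$ in $\Upsilon_I$ therefore gives

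$$\Upsilon_I\ge(\text{total reward of }\mathbf q)-\frac{\kappa\Gamma^2\sqrt I}{2\eta}.$$

The choice of $\kappa$ yields (11).

*Part 2.* Use the inner product $\langle\mathbf x,\mathbf x'\rangle=\sum_lx_lx_l'/F_l$. Since the least loaded requested file is chosen,

$$\|\mathbf N^{(i)}\|^2-\|\mathbf N^{(i-1)}\|^2\le2\langle\mathbf N^{(i-1)},\boldsymbol\omega^*(\pi^{(i)})\rangle+1/F_{\min}.$$

The partial sums of $\boldsymbol\omega^*(\pi^{(i)})-\mathbf x^*$ are $o(i)$, and the counters have bounded increments. Summation by parts gives

$$\|\mathbf N^{(I)}\|^2\le2\|\mathbf x^*\|\sum_{i<I}\|\mathbf N^{(i)}\|+o(I^2).$$

Hence $A=\limsup_I\|\mathbf N^{(I)}\|/I$ satisfies $A^2\le\|\mathbf x^*\|A$. By compactness of the set of charging rules, every limit point of $\mathbf N^{(I)}/I$ is a load. Its norm is at most $\|\mathbf x^*\|$, so it equals $\mathbf x^*$.

Finally, $q^\star(d)$ is a monotone function of $d/\eta$ alone, and it vanishes for $d<\eta/\Gamma$. For all but countably many $\eta$, it is therefore continuous at every $d_l$. ∎

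### J. Proof of Theorem 6

By Theorem 1, the summed estimates and the costs of the stored policies are within $\epsilon$ of $\Phi$ at the grid points. The running minimum keeps this accuracy because $\Phi$ is nonincreasing. So $\hat\Phi$ is nonincreasing, $\|\hat\Phi-\Phi\|_\infty\le2\epsilon$, and its Lipschitz constant is at most $\Gamma+2\epsilon\lceil\Gamma/\epsilon\rceil\le5\Gamma$.

The smallest minimizer of $d\hat\Phi(q)+\eta q$ is a grid point. There, the stored policies cost at most $\hat\Phi+2\epsilon$. The optimal value of the outer problem for $\hat\Phi$ is at most $C^*+2\epsilon$. Theorem 4 applied to $\hat\Phi$ now gives part 1.

For part 2, apply (11) to $\hat\Phi$. Bound the minimum by its value at an optimal vector of $\mathcal P_O$, take expectations over the requests, and use $2\sqrt{125}<23$.

For part 3, let $\tilde\Phi$ be the truncated expansion summed over the users. It is continuous, and $\|\tilde\Phi-\Phi\|_\infty=O(\tau^{n+1})$. The resulting $q_l$ is a nondecreasing function of $d_l$, so (22) is an equality. Since $\sum_lF_ld_l=1$, (10) gives

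$$\mathrm E\,U_\pi(\mathbf q)\le C^*+2\|\tilde\Phi-\Phi\|_\infty.$$

By Theorem 2, the powers (9) add $O(\tau^{n+1})$. ∎

## References

[1] A. Liu and V. Lau, "Cache-enabled opportunistic cooperative MIMO for video streaming in wireless systems," arXiv:1306.2701, 2013.

[2] A. Liu and V. Lau, "Mixed-timescale precoding and cache control in cached MIMO interference network," arXiv:1307.1101, 2013.

[3] O. A. Hanna, A. El-Keyi, and M. Nafie, "Degrees of freedom in cached MIMO relay networks with multiple base stations," arXiv:1702.05528, 2017.

[4] A. Liu, V. Lau, W. Ding, and E. Yeh, "Mixed-timescale online PHY caching for dual-mode MIMO cooperative networks," arXiv:1810.07503, 2018.

[5] A. Braverman, I. Gurvich, and J. Huang, "On the Taylor expansion of value functions," arXiv:1804.05011, 2018.

[6] M. Abeille, B. Bouchard, and L. Croissant, "Diffusive limit approximation of pure jump optimal ergodic control problems," arXiv:2209.15284, 2022.

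[7] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, vol. II, 3rd ed. Athena Scientific, 2007.

[8] C.-S. Chow and J. N. Tsitsiklis, "An optimal one-way multigrid algorithm for discrete-time stochastic control," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[9] D. I. Shuman, M. Liu, and O. Q. Wu, "Energy-efficient transmission scheduling with strict underflow constraints," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[10] B. Helffer and J. Sjöstrand, "Multiple wells in the semi-classical limit I," *Commun. Partial Differ. Equ.*, vol. 9, 1984.

[11] W. H. Fleming and S.-J. Sheu, "Asymptotics for the principal eigenvalue and eigenfunction of a nearly first-order operator with large potential," *Ann. Probab.*, vol. 25, 1997.

[12] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, 1980.

[13] B. Hajek, "Performance of global load balancing by local adjustment," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

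[14] E. Harb, K. Quanrud, and C. Chekuri, "Convergence to lexicographically optimal base in a (contra)polymatroid and applications to densest subgraph and tree packing," arXiv:2305.02987, 2023.

[15] F. Bach, "Submodular functions: From discrete to continuous domains," *Math. Program.*, vol. 175, 2019.

[16] M. Alanyali and B. Hajek, "Analysis of simple algorithms for dynamic load balancing," *Math. Oper. Res.*, vol. 22, 1997.

[17] B. Sun, M. Danisch, T.-H. H. Chan, and M. Sozio, "KClist++: A simple algorithm for finding k-clique densest subgraphs in large graphs," *Proc. VLDB Endow.*, vol. 13, 2020.

[18] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, 2005.

[19] R. Bhattacharjee, S. Banerjee, and A. Sinha, "Fundamental limits of online network-caching," arXiv:2003.14085, 2020.
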